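# On the information carried by restored data in recursive estimation

Claude

*Autonomous unpublished manuscript*

Running title: Lower bounds for estimation from restored data

**Abstract**

Stochastic EM algorithms, such as Yao's recursive algorithm RSEM, replace the missing data by conditional draws. We determine how accurate an estimator can be if it sees the observations only through such draws, made under arbitrary and adaptively chosen priors. The model is density deconvolution on the circle with Sobolev smoothness $s\ge 1/2$. The noise density is known, positive and Lipschitz, and its Fourier coefficients are non-zero and asymptotic to a multiple of $k^{-\beta}$, $\beta\ge2$. With one draw for each of $n$ observations, the minimax squared error has order $n^{-2s/(2s+4\beta+1)}$ instead of $n^{-2s/(2s+2\beta+1)}$: the degree of ill-posedness is doubled. We also find the order of the minimax risk for every number of draws per observation, and for every total number of draws. These orders are attained by recursive estimators. An application is given to the weights of a finite mixture with known, equally spaced components.

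**AMS Classification Code:** 62 G 07, 62 C 20, 62 L 20

**Keywords:** Incomplete data; stochastic EM; recursive estimation; deconvolution; minimax lower bound; mixtures.

## 1 Introduction

When the expectation step of the EM algorithm is hard to compute, a common remedy is to simulate the missing data. This gives the SEM, MCEM and SAEM algorithms of (Celeux and Diebolt, 1985), (Wei and Tanner, 1990) and (Delyon et al., 1999). The RSEM algorithm, introduced in (Duflo, 1996) and studied in (Yao, 1999), is an on-line version which restores each observation once. Yao stabilizes it by random truncations and reduces its variance by averaging.

The cost of simulation is known for particular estimators in regular parametric models. Averaging $M$ imputations leaves an excess variance proportional to $1/M$ (Wang and Robins, 1998; Nielsen, 2000), whereas on-line EM with an exact expectation step is efficient (Cappé and Moulines, 2009). These results do not say whether another update, or another way of restoring the data, could remove the loss. We answer this question for deconvolution, one of the models which motivate (Yao, 1999).

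Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability denoted $dy$ or $dz$. The observations $Y_1,\dots,Y_n$ are independent copies of $Y=Z+\varepsilon$. The missing variable $Z$ has an unknown density $p$, and the independent noise $\varepsilon$ has a known density $f$. For a probability $\nu$ on $\mathbb T$, called a *prior*, put

$$g_\nu(y)=\int f(y-z)\,\nu(dz),\qquad r_\nu(z\mid y)=\frac{f(y-z)}{g_\nu(y)} .$$

To *restore $Y$ under $\nu$* is to draw $Z'$ from $r_\nu(z\mid Y)\,\nu(dz)$. Given a family $p(\cdot\,;\theta)$, RSEM restores $Y_{t+1}$ under $p(z;\theta_t)\,dz$ and sets

$$\theta_{t+1}=\theta_t+\gamma_t\nabla\log p(Z'_{t+1};\theta_t).$$

Since $f$ is known, the observation has disappeared from the complete score. We consider all algorithms with this feature.

**Restoration procedure:**

(i) *Draw a random seed, independent of the observations.*

(ii) **R-steps.** *A bounded number of times, choose an index $t$ and a prior $\nu$ as measurable functions of the seed and the earlier answers, and receive a fresh restoration of $Y_t$ under $\nu$.*

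(iii) **Estimation.** *Return a measurable function of the* record, *which consists of the seed and all the answers.*

This covers RSEM with any parametrisation, gains, truncations and averaging. It also covers SEM, MCEM and SAEM with exact draws. In each case the initial values and tuning must not use the $Y_t$ directly. Memory and computation are unrestricted, and priors may have atoms.

Suppose that $p$ has Sobolev smoothness $s\ge1/2$, and that $f$ is positive, Lipschitz and ordinary smooth of degree $\beta\ge2$ (Assumptions (N) below). The minimax squared $L^2$ error then has the following orders.

| Access to the data | Minimax risk |
|---|---|
| The observations themselves | $n^{-2s/(2s+2\beta+1)}$ |
| One restoration of each observation | $n^{-2s/(2s+4\beta+1)}$ |
| $M$ simultaneous restorations of each | $(nM^{3/2})^{-2s/(2s+4\beta+1)}$ |
| $M$ successive restorations of each | $(nM^{2})^{-2s/(2s+4\beta+1)}$ |
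| $n$ restorations in all, freely allocated | $n^{-2s/(2s+2\beta+3)}$ |

The first row is classical; see (Fan, 1991) for the line and (Efromovich, 1997) for the circle. The others are special cases of Theorem 1 and are, to our knowledge, new. The third and fourth rows are written for $M\le n^{1/(2s+4\beta+1)}$; the theorem treats every $M$, with no logarithmic gap. The lower bounds do not apply to algorithms which use the $Y_t$ directly.

In §2 we reduce the problem to the Fourier coefficients of a random likelihood. The minimax rates are proved in §3. In §4 we turn to the weights of a mixture of $m$ equally spaced translates of $f$, near uniform weights. There the usual asymptotic variance of averaged RSEM exceeds the Cramér–Rao bound by a factor of order $m^{2\beta}$. Yet no procedure with one restoration per observation improves on it by more than a constant factor, in the local minimax sense.

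## 2 What do the restored data reveal?

We write $\hat h(k)=\int h(y)e^{-iky}dy$ and $\langle h_1,h_2\rangle=\int h_1h_2\,dy$. For $x\in\mathbb T$, $|x|$ is the distance to $0$.

**Assumptions (N).**

(a). The density $f$ is Lipschitz and strictly positive on $\mathbb T$.

(b). We have $\hat f(k)\ne0$ for all $k$, and $k^\beta\hat f(k)\to a_f\ne0$ as $k\to+\infty$, for some $\beta\ge2$.

These assumptions hold throughout. Fix $s\ge1/2$ and $Q>0$, and let $\mathcal W$ be the set of densities $p$ with $\sum_{k}|k|^{2s}|\hat p(k)|^2\le Q$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $f,s,Q$ and may change from line to line.

We distinguish three classes of procedures.

- *Sequential:* each observation is restored at most $M$ times, in any order and over any number of passes.
- *Simultaneous:* the procedure submits a list of at most $M$ priors for an observation, receives one restoration under each, and does not return to that observation.
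- *Total budget:* at most $B$ restorations are made in all.

The corresponding minimax risks $\inf\sup_{p\in\mathcal W}\mathbb E\|\tilde p-p\|_2^2$ are denoted $R_{\rm seq}(n,M)$, $R_{\rm sim}(n,M)$ and $R_{\rm tot}(n,B)$.

Fix a procedure. Let $\Lambda$ be the law of its record when every request is answered by a draw from the prior itself. Let $L^t(y)$ be the product of the factors $r_\nu(Z'\mid y)$ over the requests concerning $Y_t$, where $\nu$ is the prior and $Z'$ the answer. Given the observations $y_1,\dots,y_n$, the true record has density $\prod_tL^t(y_t)$ with respect to $\Lambda$. In particular,

$$\int\prod_tL^t(y_t)\,d\Lambda=1\qquad\text{for all }y_1,\dots,y_n. \tag{1}$$

Suppose that the law of $Z$ depends affinely on $\theta\in[-\delta,\delta]^d$. Then $Y$ has density $g_\theta=g_0+\sum_k\theta_k\psi_k\ge\min f$, with $\int\psi_k\,dy=0$, and the record has density $\prod_t\langle L^t,g_\theta\rangle$. Denote its Fisher information matrix by $\mathcal I(\theta)$, and put

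$$\mathbb P^t=\Big(\prod_{t'\ne t}\langle L^{t'},g_\theta\rangle\Big)\Lambda .$$

This is the law of the record when the requests concerning $Y_t$ are answered from their priors, while the other observations are restored as usual.

**Lemma 1** *We have*

$$\operatorname{tr}\mathcal I(\theta)\le C\sum_{t=1}^n\mathbb E^t\left[\frac{\sum_k\langle L^t,\psi_k\rangle^2}{\widehat{L^t}(0)}\right].$$

**Proof.** The $k$-th score is $\sum_t\langle L^t,\psi_k\rangle/\langle L^t,g_\theta\rangle$. By Fubini's theorem and (1), the product of two different terms has expectation $(\int\psi_k\,dy)^2=0$. The square of the $t$-th term has expectation $\mathbb E^t[\langle L^t,\psi_k\rangle^2/\langle L^t,g_\theta\rangle]$. Finally, $\langle L^t,g_\theta\rangle\ge(\min f)\widehat{L^t}(0)$. ■

The density of the record is bounded away from zero, and is a polynomial in $\theta$ with bounded coefficients. The van Trees inequality (Gill and Levit, 1995) therefore applies. With a product of squared-cosine densities on the cube, it gives, for any estimator,

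$$\sup_\theta\mathbb E_\theta|\tilde\theta-\theta|^2\ \ge\ \frac{d^2}{\sup_\theta\operatorname{tr}\mathcal I(\theta)+d\pi^2/\delta^2}. \tag{2}$$

This combination of a factorised likelihood with a trace bound follows the treatment of communication constraints in (Barnes et al., 2020).

It remains to study one observation. Call $(\nu_j,Z'_j)_{1\le j\le M}$ a *blank sequence* for a filtration $(\mathcal G_j)$ if the prior $\nu_j$ is $\mathcal G_{j-1}$-measurable, and $Z'_j$ is $\mathcal G_j$-measurable with conditional law $\nu_j$ given $\mathcal G_{j-1}$. Set

$$L(y)=\prod_{j=1}^Mr_{\nu_j}(Z'_j\mid y),\qquad \mathbb P_y=L(y)\,\mathbb P,\qquad \rho_k=\mathbb E\,\frac{|\hat L(k)|^2}{\hat L(0)} . \tag{3}$$

Each $\mathbb P_y$ is a probability, and $\rho_k=\rho_{-k}\le\mathbb E\hat L(0)=1$. One may read $\rho_k$ as the fraction of the information at frequency $k$ which survives restoration.

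Under $\mathbb P^t$, the requests concerning $Y_t$ form a blank sequence with $L=L^t$. To see this, complete them to a fixed length with Dirac priors, whose factors equal $1$. Let $\mathcal G_{j-1}$ be generated by the record just before the $j$-th answer concerning $Y_t$, or by the whole record if there is no such answer. Then $\mathbb P_y$ is the true law of the record given $Y_t=y$. For a simultaneous procedure, all the $\nu_j$ are $\mathcal G_0$-measurable.

General information constraints do not give the right bound on $\rho_k$. A single restoration has bounded likelihood ratios, so it is a locally private channel in the sense of (Duchi et al., 2018). This yields $\sum_k\rho_k\le C$, and hence only the lower bound $cn^{-2s/(2s+2\beta+2)}$. We shall have to use the smoothness of $L$, uniformly over the priors.

**Example with Laplace noise.** The wrapped Laplace density, with $\hat f(k)=(1+k^2)^{-1}$, satisfies (N) with $\beta=2$. Its convolution powers, with $\hat f(k)=(1+k^2)^{-\beta/2}$, satisfy (N) for every $\beta>2$. Under the uniform prior, a restored value is $Z+\varepsilon-\varepsilon'$, where $\varepsilon'$ is an independent copy of the noise. The noise thus acts twice, and $\rho_k=|\hat f(k)|^2$. The question is whether better priors can avoid this.

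## 3 Minimax rates of restoration procedures

Put $\omega=2s+2\beta+1$. Let $\kappa=2$ in the sequential case and $\kappa=3/2$ in the simultaneous case, and define

$$K_0=n^{1/\omega},\qquad K_1=(nM^\kappa)^{1/(\omega+2\beta)},\qquad K_2=\sqrt{M\log(e+K_0^2/M)},$$

$$K_*(\kappa)=\min\{K_0,\max(K_1,K_2)\}.$$

**Theorem 1** *Assume (N) and $s\ge1/2$. For all integers $n,M,B\ge1$,*

$$R_{\rm seq}(n,M)\asymp K_*(2)^{-2s},\qquad R_{\rm sim}(n,M)\asymp K_*(3/2)^{-2s},$$

$$R_{\rm tot}(n,B)\asymp n^{-2s/(2s+2\beta+1)}+B^{-2s/(2s+2\beta+3)} .$$

*Each order is attained by a one-pass recursive procedure, tuned with the knowledge of $f$, $s$, $n$ and $M$ or $B$.*

The proof uses two propositions, which are established at the end of the section. The first limits what any choice of priors can reveal.

**Proposition 1** *Consider a blank sequence of length $M$. Let $N$ be the number of its priors which are not Dirac masses.*

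*(i) For $k\ge1$, we have $\rho_k\le Ck^{-2}\int\mathbb E_yN\,dy$.*

*(ii) For $K\ge1$ and $\kappa=2$,*

$$\sum_{k\ge K}\rho_k\le C\left(\sqrt M\,e^{-cK^2/M}+M^\kappa K^{1-2\beta}\right). \tag{4}$$

*If all the priors are $\mathcal G_0$-measurable, then (4) holds with $\kappa=3/2$.*

The second provides matching ways of restoring one observation $Y$. We call a statistic $V_k$ of the record *unbiased* if $\mathbb E(V_k\mid Y)=e^{-ikY}$.

**Proposition 2** *Let $M\ge1$.*

*(i) From $M$ restorations under the uniform prior, one can compute unbiased $V_1,\dots,V_M$ with $\mathbb E|V_k|^2\le e^{Ck^2/M}$.*

*(ii) There are a sequential scheme $(\kappa=2)$ and a simultaneous scheme $(\kappa=3/2)$, each with at most $M$ restorations, which give unbiased $V_k$ for all $k\ge1$ with*

$$\mathbb E|V_k|^2\le C\left(1+k^{2\beta}M^{-\kappa}\right).$$

**Proof of Theorem 1.**

**Step (1). Lower bounds.** For an integer $K\ge1$, consider

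$$p_\theta(z)=1+\sum_{K\le k<2K}\theta_k\sqrt2\cos kz,\qquad |\theta_k|\le\delta=c_0K^{-s-1/2}.$$

Since $s\ge1/2$, these functions belong to $\mathcal W$ if $c_0$ is small. Here $\psi_k(y)=\sqrt2\operatorname{Re}(\hat f(k)e^{iky})$, so $\langle L,\psi_k\rangle^2\le CK^{-2\beta}|\hat L(k)|^2$.

Write $\rho_k^t$ for the quantity (3) under $\mathbb P^t$. Suppose that, uniformly in $\theta$,

$$\frac1K\sum_{t=1}^n\ \sum_{K\le k<2K}\rho_k^t\le CK^\omega . \tag{5}$$

Lemma 1 then gives $\operatorname{tr}\mathcal I(\theta)\le CK^{2s+2}$. By Bessel's inequality and (2) with $d=K$, the maximal risk is at least $cK^{-2s}$. So it suffices to verify (5). It always holds if $K\ge K_0$, because $\rho_k^t\le1$.

For the first two classes, take $K=\lceil C_1K_*\rceil$ with $C_1\ge1$ large. If $K<K_0$, then $K\ge C_1\max(K_1,K_2)\ge\sqrt M$. By (4), the left side of (5) is at most

$$Cn\,e^{-cK^2/M}+CnM^\kappa K^{-2\beta}.$$

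The second term is at most $CK^\omega$, since $K\ge K_1$. If $cC_1^2\ge\omega/2$, the first is controlled by

$$n\,e^{-cK^2/M}\le n\,(e+K_0^2/M)^{-\omega/2}\le M^{\omega/2}\le K^\omega .$$

For a total budget, let $N_t$ be the number of restorations of $Y_t$. Since $g_\theta\ge\min f$, Proposition 1(i) gives $\rho_k^t\le Ck^{-2}\mathbb E_\theta N_t$. The left side of (5) is thus at most $CB/K^2$, and we may take $K=\lceil\min(K_0,B^{1/(\omega+2)})\rceil$.

**Step (2). Upper bounds.** Fix a real $K>0$ and one of the schemes of Proposition 2. Apply it independently to each incoming $Y_t$, obtaining $V_{k,t}$. Starting from $\theta_{k,0}=0$, update

$$\theta_{k,t}=\theta_{k,t-1}+\frac1t\left(\frac{V_{k,t}}{\hat f(k)}-\theta_{k,t-1}\right),\qquad1\le k\le K .$$

Then $\theta_{k,n}$ is an average of i.i.d. variables with mean $\hat p(k)$. Hence $\tilde p(z)=1+2\operatorname{Re}\sum_{1\le k\le K}\theta_{k,n}e^{ikz}$ satisfies

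$$\mathbb E\|\tilde p-p\|_2^2\le CK^{-2s}\left(1+\frac{K^\omega}{n}\max_{k\le K}\mathbb E|V_k|^2\right). \tag{6}$$

With scheme (ii) and $K=\min(K_0,K_1)$, the bracket is bounded.

If $K_2>M$, then $M<\log(e+K_0^2)$, so $K_2\le\log(e+K_0^2)\le CK_1$. In that case the preceding choice already has order $K_*$.

If $K_2\le M$, we may also use scheme (i) with $K=c_1\min(K_0,K_2)$. Put $x=K_0^2/M$. For a small $c_1\le1$, we have $\mathbb E|V_k|^2\le e+x$ for $k\le K$. The bracket in (6) is then at most

$$1+(e+x)\min\left\{1,\frac{\log(e+x)}{x}\right\}^{\omega/2},$$

which is bounded because $\omega>2$. The better of the two choices has risk at most $CK_*^{-2s}$.

For a total budget, take $K=\lfloor\min(K_0,B^{1/(\omega+2)})\rfloor$. Apply scheme (i) with $M=K^2$ to the first $n'=\min(n,\lfloor B/K^2\rfloor)$ observations. Since $n'\ge K^\omega/2$, inequality (6) with $n'$ in place of $n$ gives a risk at most $CK^{-2s}$. ■

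**How many restorations are needed.** For bounded $M$, we have $K_*\asymp n^{1/(2s+4\beta+1)}$. No choice of priors then does better, in order, than the uniform one.

The full-data rate is reached exactly when $M$ is at least of order $K_0^2=n^{2/(2s+2\beta+1)}$. Indeed, $K_2/K_0$ is bounded below exactly in this case. A lower bound on $K_1/K_0$ requires $M$ to be at least of order $K_0^{2\beta/\kappa}\ge K_0^2$. □

**Equal allocation is suboptimal.** With $B=n$, the optimal procedure above discards almost all the observations and restores the others many times. It beats by a power of $n$ every procedure which, like RSEM, restores each observation once. For Laplace noise and $s=2$, the two rates are $n^{-4/11}$ and $n^{-4/13}$, against $n^{-4/9}$ for the full data. □

### 3.1 Proof of Proposition 1

We estimate $\hat L(k)$ by moving the contour of integration into the complex plane. As $f$ is not analytic, we use an almost analytic extension, defined by the Fourier cut-off of (Mather, 1971). The extended conditional densities still integrate to one. This makes the defect of analyticity a martingale, whatever the priors are.

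**Step (1). Extension.** Let $\chi$ be smooth, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $0\le u\le1$, put

$$f(y,u)=\sum_k\hat f(k)\chi(ku)e^{iky-ku},\qquad \mathcal D=\partial_u-i\partial_y .$$

Write $\chi(x)e^{-x}=\int_{\mathbb R}\Phi(t)e^{-ixt}dt$, where $\Phi$ is a Schwartz function with integral $1$. Then $f(y,u)=\int_{\mathbb R}\Phi(t)f(y-ut)\,dt$. By (N)-(a),

$$|f(y,u)-f(y)|\le Cu,\qquad|\partial_yf(y,u)|\le C .$$

At $u=0$ we fix a bounded Borel version of $f'$, set $g_\nu'=f'*\nu$, and compute other derivatives by the product and quotient rules. This gives versions of the almost everywhere derivatives, which is all we need.

For $u>0$, we have $\mathcal Df=\sum_kk\hat f(k)\chi'(ku)e^{iky-ku}$, where only $1/u\le|k|\le2/u$ contribute. Parseval's identity shows that, for every prior $\nu$,

$$a_\nu(y,u):=\int|\mathcal Df(y-z,u)|^2\nu(dz)\quad\text{satisfies}\quad\int a_\nu(y,u)\,dy\le Cu^{2\beta-3}. \tag{7}$$

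Define $g_\nu(y,u)$ and $r_\nu(z\mid y,u)$ from $f(y,u)$ by the formulas of §1. There is $u_0\in(0,1]$ such that $|g_\nu(y,u)|\ge\frac12\min f$ for all $\nu$, $y$ and $u\le u_0$. For these $u$,

$$\int r_\nu(z\mid y,u)\,\nu(dz)=1,\qquad\int\partial r_\nu(z\mid y,u)\,\nu(dz)=0, \tag{8}$$

where $\partial$ stands for $\partial_y$ or, if $u>0$, for $\mathcal D$. Moreover $c\le r_\nu(z\mid y')\le C$, and

$$|r_\nu(z\mid y,u)-r_\nu(z\mid y')|\le C(u+|y-y'|),\qquad|\partial_yr_\nu|\le C,\qquad\int|\mathcal Dr_\nu|^2d\nu\le Ca_\nu(y,u). \tag{9}$$

The last bound follows from the quotient rule and $|\mathcal Dg_\nu|^2\le a_\nu$.

**Step (2). Martingales.** Abbreviate $r_j(y,u)=r_{\nu_j}(Z'_j\mid y,u)$ and $L_j=r_1\cdots r_j$, omitting $u$ when it is zero. Thus $L=L_M$. Fix $y$, $u\le u_0$ and $y'=y+v$ with $0\le v\le M^{-1/2}$. Put

$$w_j=\frac{r_j(y,u)}{r_j(y')}-1,\qquad\zeta_j=\frac{\partial r_j(y,u)}{r_j(y')},\qquad A_j=\frac{L_j(y,u)}{L_j(y')},\qquad D_j=\frac{\partial L_j(y,u)}{L_j(y')} .$$

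Then $A_0=1$, $D_0=0$, and

$$A_j=A_{j-1}(1+w_j),\qquad D_j=D_{j-1}(1+w_j)+A_{j-1}\zeta_j .$$

The probability $\mathbb P_{y'}$ has density $L_j(y')$ on $\mathcal G_j$. Under it, $Z_j'$ has conditional law $r_{\nu_j}(z\mid y')\nu_j(dz)$. By (8), $w_j$ and $\zeta_j$ are conditionally centred. By (9), $|w_j|\le\eta:=C(u+M^{-1/2})$.

Since $\eta$ is bounded, $\mathbb E_{y'}(|1+w_j|^4\mid\mathcal G_{j-1})\le1+C\eta^2$. Therefore

$$\mathbb E_{y'}(|A_j|^4\mid\mathcal G_0)\le Ce^{CMu^2}. \tag{10}$$

Conditional centring also gives

$$\mathbb E_{y'}|D_j|^2\le(1+2\eta^2)\,\mathbb E_{y'}|D_{j-1}|^2+2\,\mathbb E_{y'}|A_{j-1}\zeta_j|^2,$$

and hence

$$\mathbb E_{y'}|D_j|^2\le Ce^{CMu^2}\sum_{l\le j}\mathbb E_{y'}|A_{l-1}\zeta_l|^2 . \tag{11}$$

Take first $u=v=0$ and $\partial=\partial_y$. Then $S_j(y):=L_j'(y)/L_j(y)=\sum_{l\le j}\zeta_l$ has bounded orthogonal increments, which vanish for Dirac priors. So

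$$\mathbb E_yS_j(y)^2\le C\,\mathbb E_yN\le CM . \tag{12}$$

Now $k^2|\hat L(k)|^2\le(\int|L'|\,dy)^2\le\hat L(0)\int L\,S_M^2\,dy$. Dividing by $\hat L(0)$ and taking expectations proves (i).

**Step (3). A maximal inequality.** An adaptive prior may concentrate where the current likelihood is large. To control this, fix $u>0$ and $v$, and put

$$F_j(y)=\frac{|L_j(y,u)|^2}{L_j(y+v)} .$$

We have $\mathbb E(F_j(y)\mid\mathcal G_0)=\mathbb E_{y'}(|A_j|^2\mid\mathcal G_0)$, so (10) gives

$$\mathbb E(F_j(y)\mid\mathcal G_0)\le Ce^{CMu^2}. \tag{13}$$

With $D_j$ taken for $\partial=\partial_y$, differentiation gives

$$\mathbb E|F_j'(y)|\le\mathbb E_{y'}\left(2|A_j||D_j|+|A_j|^2|S_j(y')|\right)\le C\sqrt M\,e^{CMu^2}.$$

Here we used the Cauchy–Schwarz inequality, (10)–(12) and $|\zeta_l|\le C$. Since $\sup F_j\le\int F_j\,dy+2\pi\int|F_j'|\,dy$, it follows that

$$\mathbb E\sup_yF_j(y)\le C\sqrt M\,e^{CMu^2}. \tag{14}$$

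Now take $\partial=\mathcal D$. By (9),

$$\mathbb E_{y'}|A_{j-1}\zeta_j|^2\le C\,\mathbb E\left[F_{j-1}(y)\,a_{\nu_j}(y,u)\right].$$

By (7) and (14), the integral in $y$ of the right side is at most $C\sqrt M\,u^{2\beta-3}e^{CMu^2}$. If $\nu_j$ is $\mathcal G_0$-measurable, we use (13) instead, and the factor $\sqrt M$ disappears. In both cases, (11) yields

$$\int\mathbb E\,\frac{|\mathcal DL(y,u)|^2}{L(y+v)}\,dy\le CM^{\kappa-1/2}u^{2\beta-3}e^{CMu^2}. \tag{15}$$

**Step (4). Moving the contour.** For a random function $G$ on $\mathbb T$, set $[G]^2=\mathbb E(\|G\|_2^2/\hat L(0))$. Restrict the integral defining $\hat L(0)$ to the arc $[y,y+M^{-1/2}]$. By Jensen's inequality, $1/\hat L(0)$ is at most $2\pi\sqrt M$ times the average of $1/L$ over this arc. Consequently,

$$[G]^2\le2\pi\sqrt M\sup_{0\le v\le M^{-1/2}}\int\mathbb E\,\frac{|G(y)|^2}{L(y+v)}\,dy .$$

By (13) and (15), there is a constant $C_2$ such that

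$$[L(\cdot,u)]^2\le C\sqrt M\,e^{C_2Mu^2},\qquad[\mathcal DL(\cdot,u)]^2\le CM^\kappa u^{2\beta-3}e^{C_2Mu^2}. \tag{16}$$

The function $L(y,u)$ is smooth for $u>0$ and continuous at $u=0$. For fixed $M$, the norms $\|\mathcal DL(\cdot,u)\|_2$ are bounded. Differentiate $e^{-ku}\int L(y,u)e^{iky}dy$ in $u$ and integrate by parts in $y$. For $0<U\le u_0$, this gives

$$\hat L(-k)=e^{-kU}\int L(y,U)e^{iky}dy-\int_0^Ue^{-ku}\int\mathcal DL(y,u)e^{iky}dy\,du .$$

The inequalities of Minkowski and Bessel now imply

$$\Big(\sum_{k\ge K}\rho_k\Big)^{1/2}\le e^{-KU}[L(\cdot,U)]+\int_0^Ue^{-Ku}[\mathcal DL(\cdot,u)]\,du .$$

Choose $U=\min\{u_0,K/(C_2M)\}$, so that $C_2Mu^2\le Ku$ on $[0,U]$. By (16),

$$\sum_{k\ge K}\rho_k\le C\sqrt M\,e^{-KU}+CM^\kappa\Big(\int_0^\infty e^{-Ku/2}u^{\beta-3/2}du\Big)^2\le C\sqrt M\,e^{-KU}+CM^\kappa K^{1-2\beta}.$$

If $U<u_0$, this is (4). If $U=u_0$, the first term is absorbed by the second. ■

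### 3.2 Proof of Proposition 2

**Step (1). The uniform prior.** The restorations are $Z_j'=Y-\varepsilon_j'$, where the $\varepsilon_j'$ are i.i.d. with density $f$ and independent of $Y$. Put $W_j=e^{-iZ_j'}/\hat f(-1)$. Then $\mathbb E(W_j\mid Y)=e^{-iY}$, and $|W_j|^2=1+C_0$ for a constant $C_0\ge0$. The U-statistic

$$V_k=\binom Mk^{-1}\sum_{|S|=k}\ \prod_{j\in S}W_j$$

is unbiased. Let $S,S'$ be independent uniform $k$-subsets of $\{1,\dots,M\}$. The phases cancel in the second moment, because $|S\setminus S'|=|S'\setminus S|$. A given set of size $l$ lies in $S'$ with probability at most $(k/M)^l$. Hence

$$\mathbb E|V_k|^2=\mathbb E(1+C_0)^{|S\cap S'|}\le\sum_l\binom kl\Big(\frac{C_0k}{M}\Big)^l\le e^{C_0k^2/M},$$

which proves (i).

If $M$ is below any fixed constant, (ii) holds with $V_k=e^{-ikZ_1'}/\hat f(-k)$. From now on $M$ is large. The idea is to locate $Y$ roughly, and then to put an atom of the prior close to it.

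**Step (2). Placing the atom.** Make $M'=\lfloor M/2\rfloor$ restorations under the uniform prior. Let $\bar W$ be the mean of the $W_j$, which is a.s. non-zero, and put $\tilde Y=-\arg\bar W$. The error $Y-\tilde Y=\arg(e^{iY}\bar W)$ is independent of $Y$. Since $|\arg w|\le\pi|w-1|$, we have $\mathbb E|Y-\tilde Y|^2\le C/M$. Choose $H=\lfloor c_2\sqrt M\rfloor$, with $c_2$ so small that $\mathbb P(|Y-\tilde Y|\le1/H)\ge1/2$.

Let $J$ be the Jackson density, proportional to $(\sin(Hx/2)/\sin(x/2))^4$. It is an even trigonometric polynomial of degree $2H-2$, and it satisfies

$$J\le CH,\qquad J(x)\ge cH\ \text{ for }|x|\le1/H,\qquad\int|x|^2J(x)\,dx\le CH^{-2}.$$

Draw $\xi$ with density $J(\cdot-\tilde Y)$. Given $Y$, the difference $Y-\xi$ has density $q(x)=\mathbb EJ(x-(Y-\tilde Y))$. This is a trigonometric polynomial of degree less than $2H$, which depends only on $f$ and $M$. For some $c_3>0$,

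$$|\hat q(l)|\le1,\qquad q(0)\ge c_3H,\qquad\int|x|^2q(x)\,dx\le C/M . \tag{17}$$

Make $M'$ further restorations under the prior $(\tau\delta_\xi+dz)/(1+\tau)$, where $\tau>0$ is a constant fixed below. Each of them equals $\xi$ with probability $\varphi(Y-\xi)$, where

$$\varphi=\frac{\tau f}{1+\tau f}.$$

Let $T$ be the proportion equal to $\xi$, minus $\varphi(0)$. As $\varphi$ is Lipschitz, (17) gives

$$\mathbb ET^2\le1/M'+C\,\mathbb E|Y-\xi|^2\le C/M . \tag{18}$$

Furthermore, $\mathbb E(Te^{-ik\xi}\mid Y)=e^{-ikY}\,\overline{b_k}$, where $b_k$ is the $k$-th Fourier coefficient of $(\varphi-\varphi(0))q$.

**Step (3). The size of $b_k$.** For $k\ge2H$, we have $\hat q(k)=0$, so

$$b_k=\sum_{|l|<2H}\hat q(l)\hat\varphi(k-l).$$

Consider the norm $\|h\|_*=\sup_k(1+|k|)^\beta|\hat h(k)|$. In a convolution sum at frequency $k$, one of the two indices has modulus at least $|k|/2$. Since $\beta>1$, this gives $\|h_1h_2\|_*\le C\|h_1\|_*\|h_2\|_*$. Expanding $\varphi$ as a geometric series, we get $\|\varphi-\tau f\|_*\le C\tau^2$ for small $\tau$.

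By (N)-(b), we can therefore fix $\tau$ small, and then $C_3\ge4$ large, so that

$$\left|\frac{k^\beta\hat\varphi(k-l)}{\tau a_f}-1\right|\le\frac{c_3}8\qquad\text{for }k\ge C_3H,\ |l|<2H .$$

Since $\sum_l\hat q(l)=q(0)$, it follows that $|k^\beta b_k/(\tau a_f)-q(0)|\le c_3H/2$. Thus

$$|b_k|\ge c\sqrt M\,k^{-\beta}\qquad\text{for }k\ge C_3H . \tag{19}$$

For these $k$, put $V_k=Te^{-ik\xi}/\overline{b_k}$. It is unbiased, and (18) and (19) give $\mathbb E|V_k|^2\le Ck^{2\beta}/M^2$.

For $k<C_3H$, use the statistic of Step (1) on the first $M'$ restorations. This is possible because $C_3H\le M'$ for large $M$, and its second moment is bounded. The sequential case is proved.

**Step (4). The simultaneous case.** Draw $\xi$ uniformly on $\mathbb T$ beforehand, and request both batches at once. For $k\ge C_3H$, put

$$V_k=J(\xi-\tilde Y)\,Te^{-ik\xi}/\overline{b_k}.$$

The weight $J(\xi-\tilde Y)$ is the density of the experiment of Step (2) with respect to the present one. So $V_k$ remains unbiased, and its second moment is multiplied by at most $\sup J\le C\sqrt M$. The lower frequencies are treated as before. ■

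## 4 Application to finite mixtures

The loss is already present in the parametric setting of (Yao, 1999). For $m\ge3$ and $z_j=2\pi j/m$, consider

$$g(y;\alpha)=\sum_{j=1}^m\alpha_jf(y-z_j),$$

where only the weights $\alpha$ are unknown. The RSEM update of the weights, given in equation (21) of that paper, uses only the restored label. It is therefore a restoration procedure with $M=1$. This would no longer be so if the components were estimated too.

### 4.1 The variance of averaged RSEM

We work at the uniform weights $\alpha^\circ$. Let $(e_l)$ be a real orthonormal basis of the centred functions on the grid, under the uniform law, and write

$$\alpha_j=\frac1m\Big(1+\sum_{l=1}^{m-1}\theta_le_l(z_j)\Big).$$

Then $|\alpha-\alpha'|^2=|\theta-\theta'|^2/m$. At $\theta=0$, the complete score has covariance $\mathrm{Id}$. Let $I$ be the Fisher information of $Y$ at this point.

The covariance in the central limit theorem for an averaged stochastic gradient algorithm is the sandwich matrix $I^{-1}\Gamma I^{-1}$, where $\Gamma$ is the covariance of the update (Polyak and Juditsky, 1992). If the update is the mean of $M$ restored scores, then $\Gamma=I+(\mathrm{Id}-I)/M$. We accordingly define the total sandwich variance of the weights, and the Cramér–Rao bound, by

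$$\sigma_M^2=\frac1m\operatorname{tr}\left[\Big(1-\frac1M\Big)I^{-1}+\frac1MI^{-2}\right],\qquad\sigma_{\rm CR}^2=\frac1m\operatorname{tr}I^{-1}.$$

The sandwich covariance of the weights does not depend on the parametrisation. In particular, $\sigma_1^2$ is also the value for Yao's logit version of RSEM.

### 4.2 Comparison with all restoration procedures

**Proposition 3** *Assume (N). The following hold with constants depending only on $f$.*

*(i) For $m\ge3$ and $M\ge1$, we have $\sigma_{\rm CR}^2\asymp m^{2\beta}$ and $\sigma_M^2\asymp m^{2\beta}+m^{4\beta}/M$.*

*(ii) Fix $m\ge3$, $1\le M\le m^2$ and a neighbourhood $\mathcal V$ of $\alpha^\circ$ in the simplex. Let $\tilde\alpha_n$ be given by sequential $(\kappa=2)$ or simultaneous $(\kappa=3/2)$ procedures with at most $M$ restorations per observation. Then*

$$\liminf_{n\to\infty}\ n\sup_{\alpha\in\mathcal V}\mathbb E_\alpha|\tilde\alpha_n-\alpha|^2\ \ge\ \frac{c\,m^{2\beta}}{e^{-cm^2/M}+M^\kappa m^{-2\beta}} .$$

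*For $M=1$, the right side is at least a constant times $\sigma_1^2$.*

**Proof.** (i) Let $h=\sum_l\theta_le_l$, and let $h_k=m^{-1}\sum_jh(z_j)e^{-ikz_j}$. This sequence is $m$-periodic, with $h_0=0$ and $\sum_{k=1}^{m-1}|h_k|^2=|\theta|^2$. The corresponding perturbation $\psi$ of $g$ has Fourier coefficients $\hat f(k)h_k$. Hence

$$\|\psi\|_2^2=\sum_{k=1}^{m-1}\lambda_k|h_k|^2,\qquad\lambda_k=\sum_{l\equiv k\ ({\rm mod}\ m)}|\hat f(l)|^2\asymp\min(k,m-k)^{-2\beta}.$$

Now $\theta^{\top}I\theta=\int\psi^2/g(y;\alpha^\circ)\,dy$, and $\min f\le g\le\max f$. By the min-max principle, the ordered eigenvalues of $I$ are comparable to the ordered $\lambda_k$. So $\operatorname{tr}I^{-1}\asymp m^{2\beta+1}$ and $\operatorname{tr}I^{-2}\asymp m^{4\beta+1}$, which gives (i).

(ii) Restrict the model to the orthonormal directions $\sqrt2\cos kz$ with $m/4\le k<m/2$. There are $d\asymp m$ of them. The corresponding functions $\psi_k$ have disjoint spectra, contained in $\{|l|\ge m/4\}$, and $\|\psi_k\|_2^2=\lambda_k\le Cm^{-2\beta}$. By the Cauchy–Schwarz inequality,

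$$\sum_k\langle L,\psi_k\rangle^2\le Cm^{-2\beta}\sum_{|l|\ge m/4}|\hat L(l)|^2 .$$

Since $\sqrt M\le m$, Lemma 1 and (4) give

$$\operatorname{tr}\mathcal I(\theta)\le Cn\,m^{1-2\beta}\left(e^{-cm^2/M}+M^\kappa m^{-2\beta}\right).$$

Apply (2) on a fixed cube whose image lies in $\mathcal V$, multiply by $n/m$, and let $n\to\infty$. This proves the inequality. For $M=1$, we have $e^{-cm^2}\le Cm^{-2\beta}$, so the bound has order $m^{4\beta}\asymp\sigma_1^2$. ■

In this model, the sandwich variance of averaged RSEM is thus optimal for one restoration per observation, up to a factor independent of $m$. Its gap of order $m^{2\beta}$ to the Cramér–Rao bound cannot be closed by changing the gains, the truncations, the averaging or the priors.
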